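\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A short proof of the angle criteria]{A short proof of the angle criteria for uniform convergence of averaged projections and products of projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Oppenheim's angle criterion for uniform convergence of averaged projections in a Banach space, with a better constant. The same two-projection estimate yields his criteria for cyclic, quasi-periodic and random products, under fewer hypotheses.
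\end{abstract}

\maketitle

\section{Introduction}

There are two classical ways to approximate a projection on the intersection of the images of projections $P_1,\dots,P_n$: one can multiply them, or one can iterate their average. For orthogonal projections in a Hilbert space, the cyclic products $(P_n\cdots P_1)^i$ converge strongly, by von Neumann \cite{vN} for $n=2$ and by Halperin \cite{Hal} in general. Sakai \cite{Sak} extended this to quasi-periodic products. For an arbitrary order of the factors one has weak convergence \cite{AA}, but strong convergence may fail \cite{Pas,KM}. Strong convergence of the powers of a convex combination $\sum_k\alpha_kP_k$ is due to Lapidus \cite{Lap}, and versions for norm one projections in Banach spaces appear in \cite{Rei,BL}.

Convergence in the operator norm requires a geometric assumption. In a Hilbert space this can be an angle attached to the whole $n$-tuple of subspaces \cite{BGM}, or a condition on the angles between pairs, as in work on property (T) \cite{DJ,Kas}. Oppenheim introduced an angle between two projections in a Banach space in \cite{O1}; it is studied further in \cite{O2,BKRS}. In \cite{O3} he proved that large pairwise angles force uniform convergence of averaged projections (Theorem 2.6 there), and also of cyclic, quasi-periodic and random products (Proposition 3.6 and Theorems 3.8 and 3.9 there).

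We reprove these four results as Theorem \ref{thm:average}, Proposition \ref{prop:cyclic}, Theorem \ref{thm:quasi} and Theorem \ref{thm:random}. The first is the main one, and its proof consists of Lemma \ref{lem:pair} and the two steps that follow it. We correct a misprint in its statement, a minimum that has to be a maximum (Remark \ref{rem:compare} and Example \ref{ex:min}). Our argument differs from that of \cite{O3} in the following ways.
\begin{itemize}
\item For averages, \cite{O3} bounds the projections on the pairwise intersections, deduces a bound on commutators, and then expands a weighted energy into two double sums which are rearranged. We estimate $(I-P_j)P_kS$ directly, and we measure an operator $S$ by its largest residual $\max_j\Vert(I-P_j)S\Vert$. The contraction estimate is then one application of the triangle inequality, and the constant improves.
\item For products, \cite{O3} compares a product with powers of the average, using a binomial expansion and successive transpositions of the factors. We follow the residuals along the product instead. Averages play no role, so the requirement that the norms be less than $1+\frac1{n-1}$ is replaced by an arbitrary bound.
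\item Weak consistency, which is a hypothesis of the three results on products in \cite{O3}, follows from the other hypotheses by taking adjoints.
\end{itemize}

The plan of contracting an energy and summing a geometric series is Oppenheim's \cite{O1,O3}. So are the idea of absorbing a small term in a pair of inequalities, used in Lemma \ref{lem:pair}, the identification of the limit under weak consistency, and the treatment of random products by counting blocks. Taking a maximum is the familiar row-sum argument for diagonally dominant linear systems. No result from these papers is used in our proofs.

\section{Angle between projections and uniform convergence of averaged projections}

Throughout, $X$ is a real or complex Banach space and a projection is an idempotent in $\mathcal B(X)$.

\begin{definition}[Angle between projections, \cite{O1,O3}]
Suppose that $P_1,P_2$ are projections and that some projection $P_{1,2}$ on $\im(P_1)\cap\im(P_2)$ satisfies $P_{1,2}P_1=P_{1,2}P_2=P_{1,2}$. Then
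$$\cos(\angle(P_1,P_2))=\max\{\Vert P_1(P_2-P_{1,2})\Vert,\ \Vert P_2(P_1-P_{1,2})\Vert\}.$$
\end{definition}

\begin{remark}\label{rem:basic}
We also have $P_1P_{1,2}=P_2P_{1,2}=P_{1,2}$, by the inclusion of the images. Hence $P_1-P_{1,2}$ and $P_2-P_{1,2}$ are projections, and the cosine is the larger of $\Vert P_1P_2-P_{1,2}\Vert$ and $\Vert P_2P_1-P_{1,2}\Vert$.

In general $P_{1,2}$ is not unique \cite[Section 4]{BKRS}, but it is unique if some choice gives a cosine less than $1$. Indeed, then $(P_1P_2)^i-P_{1,2}=(P_1P_2-P_{1,2})^i\to0$, so any other choice $R$ satisfies $R=\lim_i R(P_1P_2)^i=RP_{1,2}=P_{1,2}$.
\end{remark}

From now on $P_1,\dots,P_n$ ($n\ge2$) are projections in $X$, we write $Y=\bigcap_j\im(P_j)$, and we assume that
\begin{equation}\label{eq:standing}
\Vert P_j\Vert\le\beta\ \text{ for all } j,\qquad c_{jk}=\cos(\angle(P_j,P_k))\ \text{ is defined and }<1\ \text{ for all } j\ne k.
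\end{equation}

\begin{theorem}\label{thm:average}
Let $T=\sum_k\alpha_kP_k$, where $\alpha_k>0$ and $\sum_k\alpha_k=1$. If
$$\rho=\beta\max_{1\le j\le n}\sum_{k\ne j}\alpha_k\frac{1+c_{jk}}{1-c_{jk}}<1,$$
then there is a projection $T^\infty$ on $Y$ such that
$$\Vert T^i-T^\infty\Vert\le\frac{1+\beta}{1-\rho}\,\rho^i\qquad\text{for all } i\ge0.$$
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem 2.6 of \cite{O3} is the same statement with $\rho$ replaced by
$$r=\max_{1\le j\le n}\Big((1-\alpha_j)\beta+\sum_{k\ne j}2\alpha_k\frac{(c_{jk}+\beta+\beta^2)c_{jk}}{1-c_{jk}}\Big).$$
(Its further hypothesis $\beta<\min_j\frac1{1-\alpha_j}$ follows from $r<1$.) Since $\beta\frac{1+c}{1-c}=\beta+\frac{2\beta c}{1-c}$, we have $\rho\le r$. Thus Theorem \ref{thm:average} implies that result, including its bound $\frac{1+\beta}{1-r}r^i$.

In the arXiv text of \cite{O3}, $r$ is printed with $\min_j$. The proof given there needs each of the $n$ terms to be at most $r$, and Example \ref{ex:min} shows that the statement with $\min_j$ is false.
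\end{remark}

For $S\in\mathcal B(X)$ put
$$\delta(S)=\max_{1\le j\le n}\Vert(I-P_j)S\Vert .$$
The proof of the theorem rests on the first inequality of the next lemma. The second is needed only for products.

\begin{lemma}\label{lem:pair}
For $j\ne k$ and $S\in\mathcal B(X)$,
\begin{align}
\Vert(I-P_j)P_kS\Vert&\le\beta\,\frac{1+c_{jk}}{1-c_{jk}}\,\delta(S),\label{eq:pair}\\
\Vert(I-P_j)P_kS\Vert&\le\beta\Vert(I-P_j)S\Vert+\frac{2\beta c_{jk}}{1-c_{jk}}\,\delta(S).\label{eq:pair2}
\end{align}
\end{lemma}

\begin{proof}
Let $c=c_{jk}$, $U=(P_j-P_{j,k})S$, $V=(P_k-P_{j,k})S$ and $M=\max\{\Vert U\Vert,\Vert V\Vert\}$. As $P_k-P_{j,k}$ is a projection, $\Vert P_jV\Vert=\Vert P_j(P_k-P_{j,k})V\Vert\le cM$. Likewise $\Vert P_kU\Vert\le cM$. Now
$$U=P_j(I-P_k)S+P_jV,\qquad V=P_k(I-P_j)S+P_kU,\qquad (I-P_j)P_kS=V-P_jV.$$
The first two identities give $M\le\beta\delta(S)+cM$, that is, $M\le\beta\delta(S)/(1-c)$. The third gives $\Vert(I-P_j)P_kS\Vert\le(1+c)M$, which proves \eqref{eq:pair}. Substituting the second into the third gives $\Vert(I-P_j)P_kS\Vert\le\beta\Vert(I-P_j)S\Vert+2cM$, which proves \eqref{eq:pair2}.
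\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:average}]
\textbf{Step 1.} Since $(I-P_j)P_j=0$, inequality \eqref{eq:pair} gives
$$\Vert(I-P_j)TS\Vert\le\sum_{k\ne j}\alpha_k\Vert(I-P_j)P_kS\Vert\le\rho\,\delta(S)$$
for every $j$ and $S$. Hence $\delta(T^i)\le\rho^i\delta(I)\le(1+\beta)\rho^i$.

\textbf{Step 2.} We have $\Vert T^i-T^{i+1}\Vert=\Vert\sum_k\alpha_k(I-P_k)T^i\Vert\le\delta(T^i)$. Summing the geometric series, $T^i$ converges to an operator $T^\infty$ with the stated bound. Its image lies in $Y$ because $\delta(T^\infty)=\lim_i\delta(T^i)=0$, and it fixes $Y$ pointwise because $T$ does. So it is a projection on $Y$.
\end{proof}

For equal weights the condition $\rho<1$ can be solved for the cosine.

\begin{corollary}
Let $T=\frac1n(P_1+\dots+P_n)$. If
$$\max_{j\ne k}c_{jk}\le\gamma<\frac{n-(n-1)\beta}{n+(n-1)\beta},$$
then $T^i$ converges uniformly, at an exponential rate, to a projection on $Y$.
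\end{corollary}

\begin{proof}
Here $\rho\le\frac{n-1}{n}\,\beta\,\frac{1+\gamma}{1-\gamma}<1$.
\end{proof}

\begin{remark}
For $\beta=1$ the condition reads $\gamma<\frac1{2n-1}$. If all the cosines equal $\gamma$, the condition $r<1$ of \cite{O3} forces $\gamma<\frac1{4n-3}$, while \cite[Theorem 3.12]{O1} asks for $\gamma<\frac1{8n-11}$.
\end{remark}

The hypotheses are invariant under duality, and this characterizes the limit.

\begin{proposition}\label{prop:dual}
The adjoints $P_1^*,\dots,P_n^*$ satisfy \eqref{eq:standing} with the same $\beta$ and $c_{jk}$. Consequently, in Theorem \ref{thm:average}, $T^\infty$ is the unique projection on $Y$ with $T^\infty P_j=T^\infty$ for all $j$.
\end{proposition}

\begin{proof}
Let $R=P_{j,k}$. By Remark \ref{rem:basic}, the projection $R^*$ is unchanged under multiplication by $P_j^*$ or $P_k^*$ on either side, and
$$\max\{\Vert P_j^*P_k^*-R^*\Vert,\ \Vert P_k^*P_j^*-R^*\Vert\}=c_{jk}<1.$$
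In particular $\im(R^*)\subseteq\im(P_j^*)\cap\im(P_k^*)$. If $f$ lies in this intersection, then $f-R^*f$ is fixed by $P_j^*P_k^*-R^*$ and so vanishes. Thus the inclusion is an equality, which proves the first assertion.

By Theorem \ref{thm:average} for the adjoints, $(T^\infty)^*=\lim_i(T^*)^i$ has its image in every $\im(P_j^*)$. This says that $T^\infty P_j=T^\infty$. If $Q$ is a projection on $Y$ with $QP_j=Q$ for all $j$, then $Q=\lim_iQT^i=QT^\infty=T^\infty$.
\end{proof}

We end the section with the example announced in Remark \ref{rem:compare}.

\begin{example}\label{ex:min}
For $0<t\le1$ and $k=1,2,3$, let $P_k$ be the orthogonal projection of $\mathbb R^3$ on the plane with normal $(\cos\frac{2\pi k}3,\sin\frac{2\pi k}3,t)$. Let $P_4=I$, $\beta=1$ and $\alpha_1=\dots=\alpha_4=\frac14$. Then $Y=\{0\}$, $c_{k4}=0$, and $c_{jk}=|t^2-\frac12|/(1+t^2)\le\frac12$ for distinct $j,k\le3$. The vector $(0,0,1)$ is an eigenvector of $T$ with eigenvalue $1-\frac{3t^2}{4(1+t^2)}$.

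Take the $\ell^2$-sum of these configurations over $t=1,\frac12,\frac13,\dots$. All the cosines are at most $\frac12$, and the term $j=4$ in the definition of $r$ equals $\frac34$. Yet $Y=\{0\}$ and $\Vert T^i\Vert=1$ for all $i$. So with $\min_j$ in place of $\max_j$, uniform convergence itself fails.
\end{example}

\section{Convergence of cyclic, quasi-periodic and random products of projections}

We keep the assumptions \eqref{eq:standing}, with $\beta$ arbitrary. In this section $\gamma\in(0,1)$ is an upper bound for all the $c_{jk}$, and $\kappa=\frac{1+\gamma}{1-\gamma}$. The point is that applying $P_j$ kills the $j$-th residual, and by \eqref{eq:pair2} the later factors can restore only a small part of it.

\begin{theorem}\label{thm:word}
Let $\sigma:\{1,\dots,m\}\to\{1,\dots,n\}$ and $W=P_{\sigma(m)}\cdots P_{\sigma(1)}$. For every $S\in\mathcal B(X)$ we have $\delta(WS)\le(\beta\kappa)^m\delta(S)$. If $\sigma$ is surjective, then
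$$\delta(WS)\le\beta^m(\kappa^m-1)\,\delta(S).$$
\end{theorem}

\begin{proof}
Let $W_l=P_{\sigma(l)}\cdots P_{\sigma(1)}$. By \eqref{eq:pair} and $(I-P_j)P_j=0$, each factor multiplies $\delta$ by at most $\beta\kappa$. So $\delta(W_lS)\le(\beta\kappa)^l\delta(S)$.

Suppose that $\sigma(p)=j$. We claim that
$$\Vert(I-P_j)W_lS\Vert\le\beta^l(\kappa^l-1)\,\delta(S)\qquad(p\le l\le m).$$
The left side vanishes whenever $\sigma(l)=j$, in particular for $l=p$. If the claim holds for $l$ and $\sigma(l+1)\ne j$, then \eqref{eq:pair2} gives
$$\Vert(I-P_j)W_{l+1}S\Vert\le\big(\beta^{l+1}(\kappa^l-1)+\beta(\kappa-1)(\beta\kappa)^l\big)\delta(S)=\beta^{l+1}(\kappa^{l+1}-1)\,\delta(S).$$
This proves the claim. If $\sigma$ is surjective, it applies to every $j$ with $l=m$.
\end{proof}

\begin{definition}[\cite{O3}]
The projections $P_1,\dots,P_n$ are \emph{weakly consistent} if some projection $P_{1,\dots,n}$ on $Y$ satisfies $P_{1,\dots,n}P_j=P_{1,\dots,n}$ for all $j$.
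\end{definition}

Given $\tau\in\{1,\dots,n\}^{\mathbb N}$, write $S_i=P_{\tau(i)}\cdots P_{\tau(1)}$. Given also $m\ge n$, cut $\tau$ into consecutive blocks of length $m$, and call a block \emph{complete} if every index occurs in it. Let $N_i$ be the number of complete blocks among the first $\lfloor i/m\rfloor$.

\begin{corollary}\label{cor:density}
For all $m\ge n$, $\lambda>0$ and $0<s<1$ there is $\gamma=\gamma(\beta,m,\lambda,s)>0$ with the following property. If all $c_{jk}\le\gamma$, and $\tau$ satisfies $N_i\ge\lambda i$ for all $i\ge i_0$, then there is a projection $S_\infty$ on $Y$ with
$$\Vert S_i-S_\infty\Vert\le\frac{1+\beta}{1-s}\,s^i\qquad(i\ge i_0).$$
If the projections are weakly consistent, then $S_\infty=P_{1,\dots,n}$.
\end{corollary}

\begin{proof}
Since $\kappa\to1$ as $\gamma\to0$, we can choose $\gamma$ with $\beta\kappa(1-\kappa^{-m})^\lambda\le s$. Applying Theorem \ref{thm:word} to each block and to the remaining factors, we get
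$$\delta(S_i)\le(\beta\kappa)^i(1-\kappa^{-m})^{N_i}\delta(I)\le(1+\beta)s^i\qquad(i\ge i_0).$$
As $\Vert S_i-S_{i+1}\Vert=\Vert(I-P_{\tau(i+1)})S_i\Vert\le\delta(S_i)$, the sequence converges with the stated bound. The limit has $\delta(S_\infty)=0$ and fixes $Y$ pointwise, so it is a projection on $Y$. In the weakly consistent case, $S_\infty=P_{1,\dots,n}S_\infty=\lim_iP_{1,\dots,n}S_i=P_{1,\dots,n}$.
\end{proof}

All three criteria are special cases of this corollary. We start with cyclic products, which also provide weak consistency.

\begin{proposition}\label{prop:cyclic}
For every $0<q<1$ there is $\gamma=\gamma(\beta,n,q)>0$ such that if all $c_{jk}\le\gamma$, then $P_1,\dots,P_n$ are weakly consistent and
$$\Vert(P_n\cdots P_1)^i-P_{1,\dots,n}\Vert\le q^i\qquad(i\ge1).$$
\end{proposition}

\begin{proof}
Choose $0<s<1$ with $\frac{1+\beta}{1-s}s\le q$, and take $\gamma$ from Corollary \ref{cor:density} with $m=n$ and $\lambda=\frac1{2n}$. For a cyclic order, $N_i=\lfloor i/n\rfloor\ge\lambda i$ when $i\ge n$. Hence
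$$\Vert(P_n\cdots P_1)^i-S_\infty\Vert\le\frac{1+\beta}{1-s}\,s^{ni}\le q^i\qquad(i\ge1).$$
By the first assertion of Proposition \ref{prop:dual}, the corollary applies equally to the adjoints in the reverse cyclic order. So $S_\infty^*=\lim_i(P_1^*\cdots P_n^*)^i$ has its image in every $\im(P_j^*)$, that is, $S_\infty P_j=S_\infty$. The projections are therefore weakly consistent, and $S_\infty=P_{1,\dots,n}$.
\end{proof}

\begin{definition}
A sequence $\tau\in\{1,\dots,n\}^{\mathbb N}$ is \emph{quasi-periodic} with quasi-period $m$ if any $m$ consecutive terms of $\tau$ contain every index.
\end{definition}

\begin{theorem}\label{thm:quasi}
For every $m\ge n$ there is $\gamma=\gamma(\beta,n,m)>0$ such that if all $c_{jk}\le\gamma$, then $P_1,\dots,P_n$ are weakly consistent and every $\tau$ with quasi-period $m$ satisfies
$$\Vert P_{\tau(i)}\cdots P_{\tau(1)}-P_{1,\dots,n}\Vert\le(1+\beta)2^{1-i}\qquad(i\ge m).$$
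\end{theorem}

\begin{proof}
Every block is complete, so $N_i\ge\frac i{2m}$ for $i\ge m$. Take the smaller of the constants given by Corollary \ref{cor:density} with $\lambda=\frac1{2m}$, $s=\frac12$, and by Proposition \ref{prop:cyclic} with $q=\frac12$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $\mu$ be a probability measure on $\{1,\dots,n\}$ of full support. There is $\gamma=\gamma(\beta,n,\mu)>0$ such that if all $c_{jk}\le\gamma$, then $P_1,\dots,P_n$ are weakly consistent and, for $\mu^{\otimes\mathbb N}$-almost every $\tau$,
$$\Vert P_{\tau(i)}\cdots P_{\tau(1)}-P_{1,\dots,n}\Vert\le(1+\beta)2^{1-i}\qquad\text{for all large } i.$$
\end{theorem}

\begin{proof}
The blocks of length $m=n$ are independent, and each is complete with probability $p=n!\,\mu(1)\cdots\mu(n)>0$. By the strong law of large numbers, $N_i/i\to p/n$ almost surely. Take the smaller of the constants given by Corollary \ref{cor:density} with $\lambda=\frac p{2n}$, $s=\frac12$, and by Proposition \ref{prop:cyclic} with $q=\frac12$.
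\end{proof}

\end{document}
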